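# A Short Proof of the Geometry of the Largest Deficit First Inner Bound under Monotonicity in Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time applications that share resources can be prioritized by their weighted Quality of Service (QoS) deficits. For these weighted Largest Deficit First ($\mathbf w$-LDF) policies, Du and de Veciana gave an inner bound $R_{\rm IB}$ on the feasible requirements. Their main theorem identifies $R_{\rm IB}$, up to boundary points, with a geometrically defined region. It assumes that payoffs are monotone in priority and that each user can earn a positive expected payoff. This paper gives a short proof under the same assumptions. The difficult inclusion follows from one use of Farkas' lemma and a random concatenation of priority lists. The argument also determines which boundary points belong to $R_{\rm IB}$. From it we recover, in their model, their bound on the efficiency ratio and the optimality of $\mathbf w$-LDF under the further condition of subset payoff equivalence.

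## 1. Introduction

When real-time applications share computing or communication resources, the system must repeatedly decide which of them to favor. The Largest Deficit First (LDF) rule favors those whose service has fallen furthest behind their requirements. It needs no model of the underlying resources, but it can fail on requirements that another policy would meet. Which requirements is it guaranteed to fulfill?

Du and de Veciana [2016] answer this question with two regions. The inner bound $R_{\rm IB}$ asks for a single positive weight vector satisfying linear inequalities for every subset of users, and these weights yield a Lyapunov function. The region $R$ compares the requirements with the convex hull of the payoffs, one subset at a time. Their main theorem (Theorem 3.8 there) states that, under monotonicity in payoffs,

$$\operatorname{int}(R)\subseteq R_{\rm IB}\subseteq \operatorname{cl}(R).$$

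Their optimality and efficiency results both rest on it. The difficulty is to turn separate conditions on the subsets into one weight vector that serves them all. A simpler proof of this theorem is the subject of this paper.

***Related Work.*** The authors in [Dimakis and Walrand 2006] introduce local pooling as a condition for the optimality of Longest Queue First, and the work in [Joo et al. 2007] relates the efficiency ratio to a local pooling factor. The authors in [Li et al. 2011] define an analogue of $R$ for interference graphs and establish stability in its interior through fluid limits. That route to stability bypasses the common weight vector whose existence is at issue here.

The only earlier proof of the theorem that we know is in Appendices 8.4–8.6 of [Du and de Veciana 2016]. It first describes $\operatorname{int}(R)$ through relative interiors in all coordinate subspaces. In each subspace it locates a boundary point and a supporting hyperplane, and it transfers the resulting inequality to smaller subsets by splicing two optimal priority decisions. Since the normal vector may have zero entries, it finishes with an induction on subsets and a perturbation.

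The ingredients of our argument have precedents. Concatenating lists and deleting repeated entries is the product in the free left-regular band. Infinite random products describe the stationary distributions of the associated walks, see [Brown and Diaconis 1998] and [Brown 2000, Section 1.3 and Theorem 0]. The splice used by Du and de Veciana is one such product. Assigning each element to the first random set that contains it is the rounding device of [Kleinberg and Tardos 2002]. We borrow these ideas, but use no theorem from these papers.

***Our Contributions.*** We keep the assumptions of [Du and de Veciana 2016], including monotonicity in payoffs and a positive attainable payoff for each user.

First, we prove the difficult inclusion without constructing the weights. If no weights exist, Farkas' lemma supplies a distribution on partial priority lists, and concatenating independent samples from it shows that the requirement is outside $R$. This replaces all the steps listed above. It needs no relative topology, supporting point, induction or perturbation.

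Second, the same argument gives a slightly stronger result: all of $R$ lies in $R_{\rm IB}$, and $R_{\rm IB}$ has an exact description.

To make the paper self-contained we also prove the stability, optimality and efficiency statements. These are due to Du and de Veciana, and the drift and ratio estimates we use for them are essentially theirs.

***Paper Organization.*** Section 2 recalls the model. Section 3 states the results and explains the main idea, Section 4 gives an example, and Section 5 concludes. The proofs are in the Appendix, with the main theorem proved in Appendix 6.4.

## 2. System Model

Let $N=\{1,\dots,n\}$ be the set of users. A *priority decision* $\mathbf d=(d_1,\dots,d_n)$ lists the users from highest to lowest priority, and $D$ is the set of all decisions. Throughout, subsets $S\subseteq N$ are nonempty. We write $D(S)$ for the decisions whose first $|S|$ entries are the members of $S$.

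In a period with decision $\mathbf d$, the users receive a random payoff vector $\mathbf V(\mathbf d)$ with mean $\mathbf p(\mathbf d)$. Given the decision, this vector is independent of the past. Payoff vectors are nonnegative and range over a finite set of rational vectors. As in [Du and de Veciana 2016], we assume throughout that

$$\max_{\mathbf d\in D}p_i(\mathbf d)>0\quad\text{for every } i\in N. \tag{1}$$

User $i$ requires an average payoff $q_i\ge0$, and its deficit evolves as

$$X_i(t+1)=\max\{0,\;X_i(t)+q_i-V_i(\mathbf d(t+1))\}.$$

A *policy* is a stationary, possibly randomized, rule that selects $\mathbf d(t+1)$ given $\mathbf X(t)$. We retain two further conventions of the original model: the Markov chain $\{\mathbf X(t)\}$ is assumed irreducible, and statements about feasibility concern rational $\mathbf q$. The geometric statements hold for all real $\mathbf q$.

**Definition 2.1.** A policy **fulfills** $\mathbf q$ if it makes $\{\mathbf X(t)\}$ positive recurrent. The set of vectors fulfilled by a policy $\eta$ is $F_\eta$, and $F=\bigcup_\eta F_\eta$.

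The symbols $\preceq$ and $\prec$ denote weak and strict inequality in every coordinate, and $\mathbf 1$ is the all-ones vector. The vector $\mathbf x^S$ agrees with $\mathbf x$ on $S$ and vanishes elsewhere. Interiors may be taken either in $\mathbb R^n$ or relative to $\mathbb R^n_+$.

## 3. Performance Analysis

### 3.1. Feasibility Regions and the Inner Bound

For each subset $S$, let $P^S=\{\mathbf p^S(\mathbf d)\mid \mathbf d\in D(S)\}$ and define

$$
\begin{aligned}
C^S&=\{\mathbf q^S\in\mathbb R^n_+\mid \mathbf q^S\preceq\mathbf x\text{ for some }\mathbf x\in\operatorname{Conv}(P^S)\},\\
B^S&=\{\mathbf q^S\in\mathbb R^n_+\mid \mathbf q^S\succeq\mathbf x\text{ for some }\mathbf x\in\operatorname{Conv}(P^S)\}.
\end{aligned}
$$

The closed convex set $C=C^N$ limits what any policy can achieve.

**Lemma 3.1.** $F\subseteq C$.

The proof is in Appendix 6.2.

**Definition 3.2.** For $\mathbf w\succ\mathbf 0$, the **$\mathbf w$-LDF policy** lists the users in nonincreasing order of $w_iX_i(t)$, with any stationary rule for ties.

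We call $\boldsymbol\alpha\succ\mathbf 0$ a *certificate* for $\mathbf q$ if

$$\langle\boldsymbol\alpha,\;\mathbf p^S(\mathbf d)-\mathbf q^S\rangle\ge0\quad\text{for all } S\subseteq N\text{ and }\mathbf d\in D(S). \tag{2}$$

The inner bound $R_{\rm IB}$ is the set of $\mathbf q\in\mathbb R^n_+$ that have a certificate.

**Theorem 3.3.** *Let $\mathbf w\succ\mathbf 0$. If a requirement $\mathbf q$ satisfies $\mathbf q+\epsilon\mathbf 1\in R_{\rm IB}$ for some $\epsilon>0$, then $\mathbf w$-LDF fulfills $\mathbf q$. In particular, $\operatorname{int}(R_{\rm IB})\subseteq F_{\mathbf w\text{-LDF}}$.*

The proof is in Appendix 6.3. Neither of these two results is used in proving the main theorem.

### 3.2. Geometry of the Inner Bound

Let $H_i(\mathbf d)$ be the set of users ahead of user $i$ in $\mathbf d$.

**Definition 3.4.** The system satisfies **monotonicity in payoffs** if, for all $i$, $\mathbf d$ and $\mathbf d'$, the inclusion $H_i(\mathbf d)\subseteq H_i(\mathbf d')$ implies $p_i(\mathbf d)\ge p_i(\mathbf d')$.

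The region to be compared with $R_{\rm IB}$ is

$$R=\{\mathbf q\in\mathbb R^n_+\mid \mathbf q^S\in C^S\setminus B^S\text{ for all } S\subseteq N\}.$$

**Theorem 3.5 (Main theorem).** *Assume (1) and monotonicity in payoffs. Then*

$$R\subseteq R_{\rm IB}\subseteq\operatorname{cl}(R).$$

*Moreover, a vector $\mathbf q\in\mathbb R^n_+$ lies outside $R_{\rm IB}$ if and only if*

$$\mathbf x\preceq\mathbf q^T\text{ and }\mathbf x\ne\mathbf q^T\quad\text{for some } T\subseteq N\text{ and }\mathbf x\in\operatorname{Conv}(P^T). \tag{3}$$

The proof is in Appendix 6.4.

The idea is as follows. Each constraint in (2) corresponds to a partial priority list, namely the users of $S$ in the order given by $\mathbf d$. When the constraints are inconsistent, there is a random list under which no user earns more than its requirement on average, given that it appears in the list. We need a random list with this property whose set of users is *fixed*.

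To get one, we write down independent samples one after another and skip repetitions. For instance, the lists $(2,1)$, $(1)$, $(3,1,4)$ become $(2,1,3,4)$. Every user remains behind all those who preceded it in the first sample that contained it. By monotonicity, it earns no more than it did in that sample.

### 3.3. Optimality of $\mathbf w$-LDF

**Definition 3.6.** The system satisfies **subset payoff equivalence** if, for every $S$, there is a nonzero $\boldsymbol\beta\succeq\mathbf 0$ supported in $S$ such that $\langle\boldsymbol\beta,\mathbf p(\mathbf d)\rangle$ is constant over $\mathbf d\in D(S)$.

**Theorem 3.7.** *Under monotonicity in payoffs and subset payoff equivalence, every $\mathbf w$-LDF policy is feasibility optimal, i.e.,*

$$\operatorname{int}(C)\subseteq F_{\mathbf w\text{-LDF}}\subseteq C.$$

### 3.4. Efficiency Ratio

Without subset payoff equivalence, performance is measured by the *efficiency ratio* $\gamma_{\mathbf w\text{-LDF}}=\sup\{\gamma\mid\gamma F\subseteq F_{\mathbf w\text{-LDF}}\}$. Define the *subset payoff ratio*

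$$\sigma_S=\max_{\boldsymbol\beta}\;\frac{\min_{\mathbf d\in D(S)}\langle\boldsymbol\beta,\mathbf p(\mathbf d)\rangle}{\max_{\mathbf d\in D(S)}\langle\boldsymbol\beta,\mathbf p(\mathbf d)\rangle},$$

where $\boldsymbol\beta$ ranges over the nonzero nonnegative vectors supported in $S$. Under monotonicity a user earns its largest expected payoff when it is first, so (1) gives

$$p_{d_1}(\mathbf d)>0\quad\text{for every }\mathbf d\in D. \tag{4}$$

The denominators above are therefore positive, and taking $\boldsymbol\beta=\mathbf 1^S$ shows that $\sigma_S>0$.

**Theorem 3.8.** *Under monotonicity in payoffs, $\gamma_{\mathbf w\text{-LDF}}\ge\min_{S}\sigma_S$ for every $\mathbf w\succ\mathbf 0$.*

Theorems 3.7 and 3.8 are proved together in Appendix 6.5.

## 4. An Example for the Boundary of $R_{\rm IB}$

Consider two users with $\mathbf p(1,2)=(1,1)$ and $\mathbf p(2,1)=(0,1)$. User 1 is served only when it is first, while User 2 is always served. Both (1) and monotonicity hold, and $R=[0,1)^2$.

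Condition (3) with $T=\{i\}$ removes the vectors with $q_i>1$. With $T=\{1,2\}$ it also removes those with $q_2=1$ and $q_1>0$. Hence

$$R_{\rm IB}=\big([0,1]\times[0,1)\big)\cup\{(0,1)\}.$$

Both inclusions in Theorem 3.5 can thus be strict, and $R_{\rm IB}$ need not be closed.

## 5. Conclusion

Under monotonicity in payoffs, a random partial priority list can be turned into a random ordering of a fixed set of users without raising any user's conditional expected payoff. Together with linear programming duality, this explains why conditions imposed on each subset separately are enough to produce one quadratic Lyapunov function for a $\mathbf w$-LDF policy.

## 6. Appendix

### 6.1. Three Elementary Facts

**Farkas' lemma.** *Let $\mathbf a_1,\dots,\mathbf a_m\in\mathbb R^n$. If no $\boldsymbol\alpha\succ\mathbf 0$ has $\langle\boldsymbol\alpha,\mathbf a_k\rangle\ge0$ for all $k$, then some convex combination $\mathbf u$ of the $\mathbf a_k$ satisfies $\mathbf u\preceq\mathbf 0$ and $\mathbf u\ne\mathbf 0$.*

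The usual form [Schrijver 1986, Chapter 7] says that if $A\boldsymbol\alpha\succeq\mathbf b$ has no solution, then some $\mathbf y\succeq\mathbf 0$ has $\mathbf y^{\top}A=\mathbf 0$ and $\mathbf y^{\top}\mathbf b>0$. Applied to the constraints $\langle\boldsymbol\alpha,\mathbf a_k\rangle\ge0$ and $\boldsymbol\alpha\succeq\mathbf 1$, it gives $\sum_k\mu_k\mathbf a_k=-\boldsymbol\lambda$ with $\boldsymbol\mu,\boldsymbol\lambda\succeq\mathbf 0$ and $\boldsymbol\lambda\neq\mathbf 0$. Then $\boldsymbol\mu\ne\mathbf 0$, and we normalize it.

**Separation.** *If $\mathbf q\succeq\mathbf 0$ and $\mathbf q^S\notin C^S$, then some $\mathbf y\succeq\mathbf 0$ supported in $S$ has $\langle\mathbf y,\mathbf q\rangle>\langle\mathbf y,\mathbf p(\mathbf d)\rangle$ for all $\mathbf d\in D(S)$.*

To see this, strictly separate $\mathbf q^S$ from the closed convex set $\operatorname{Conv}(P^S)-\mathbb R^S_+$ within the coordinate subspace $\mathbb R^S$. The normal is nonnegative because the set is unbounded in each negative coordinate direction.

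**Summation by parts.** *If $\boldsymbol\alpha$ is a certificate for $\mathbf q$ and $z_{d_1}\ge\dots\ge z_{d_n}\ge0$, then*

$$\sum_{i}z_i\alpha_i\big(p_i(\mathbf d)-q_i\big)\ge0. \tag{5}$$

Indeed, with $z_{d_{n+1}}=0$, the left side equals

$$\sum_{m=1}^n(z_{d_m}-z_{d_{m+1}})\sum_{j\le m}\alpha_{d_j}\big(p_{d_j}(\mathbf d)-q_{d_j}\big),$$

and every inner sum is nonnegative by (2).

### 6.2. Proof of Lemma 3.1

If $\mathbf q\notin C$, separation gives $\mathbf y\succeq\mathbf 0$ and $\delta>0$ with $\langle\mathbf y,\mathbf q-\mathbf p(\mathbf d)\rangle\ge\delta$ for all $\mathbf d$. Under any policy,

$$\langle\mathbf y,\mathbf X(t)\rangle\ge\delta t+\sum_{s=1}^t\big\langle\mathbf y,\;\mathbf p(\mathbf d(s))-\mathbf V(\mathbf d(s))\big\rangle .$$

The sum is a martingale with bounded increments, so it is $o(t)$ almost surely by the martingale strong law. Hence $\langle\mathbf y,\mathbf X(t)\rangle\to\infty$, and the chain is not recurrent. ∎

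### 6.3. Proof of Theorem 3.3

We use Foster's criterion [Foster 1953]: an irreducible countable Markov chain is positive recurrent if some nonnegative function has finite expected drift at every state and drift at most $-1$ outside a finite set.

Let $\boldsymbol\alpha$ be a certificate for $\mathbf q+\epsilon\mathbf 1$, and put $L(\mathbf x)=\sum_i\alpha_iw_ix_i^2$. Suppose $\mathbf w$-LDF selects $\mathbf d$ in state $\mathbf x$. Since payoffs are bounded, there is a constant $K$ such that the expected change of $L$ is at most

$$K+2\sum_i\alpha_iw_ix_i\big(q_i-p_i(\mathbf d)\big)\;\le\;K-2\epsilon\sum_i\alpha_iw_ix_i .$$

The inequality is (5) for $\mathbf q+\epsilon\mathbf 1$, with $z_i=w_ix_i$. The drift is thus at most $-1$ outside a bounded set.

If $M$ is a common denominator of the requirements and payoffs, then $X_i(t)$ lies in $M^{-1}\mathbb Z\cup(X_i(0)+M^{-1}\mathbb Z)$. A bounded set therefore contains finitely many states, and the criterion applies. ∎

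### 6.4. Proof of Theorem 3.5

**Part I: a vector $\mathbf q\in\mathbb R^n_+\setminus R_{\rm IB}$ satisfies (3), and hence $R\subseteq R_{\rm IB}$.**

Since (2) has no positive solution, Farkas' lemma gives a probability distribution $\mu$ on the pairs $(S,\mathbf d)$ with $\mathbf d\in D(S)$ such that

$$\mathbf u=\sum_{(S,\mathbf d)}\mu(S,\mathbf d)\big(\mathbf p^S(\mathbf d)-\mathbf q^S\big)\preceq\mathbf 0,\qquad\mathbf u\ne\mathbf 0 .$$

Let $\pi_i$ be the probability under $\mu$ that $i\in S$, and let $T=\{i\mid\pi_i>0\}$. Note that $\mathbf u$ vanishes outside $T$.

Draw independent pairs $(S^{(1)},\mathbf d^{(1)}),(S^{(2)},\mathbf d^{(2)}),\dots$ from $\mu$. For $k=1,2,\dots$, write down the users of $S^{(k)}$ in the order given by $\mathbf d^{(k)}$, skipping those already written. Almost surely this lists exactly the users of $T$. Appending the remaining users in a fixed order gives a random decision $\mathbf e\in D(T)$.

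Fix $i\in T$, and let $\tau$ be the first $k$ with $i\in S^{(k)}$. The users ahead of $i$ in $\mathbf d^{(\tau)}$ all belong to $S^{(\tau)}$, so they are written before $i$. Thus $H_i(\mathbf d^{(\tau)})\subseteq H_i(\mathbf e)$, and monotonicity gives $p_i(\mathbf e)\le p_i(\mathbf d^{(\tau)})$.

For $S\ni i$, the pair drawn at time $\tau$ equals $(S,\mathbf d)$ with probability $\sum_{k\ge1}(1-\pi_i)^{k-1}\mu(S,\mathbf d)=\mu(S,\mathbf d)/\pi_i$. Therefore

$$\mathrm E[p_i(\mathbf e)]-q_i\;\le\;\mathrm E\big[p_i(\mathbf d^{(\tau)})-q_i\big]\;=\;u_i/\pi_i .$$

The right side is nonpositive for every $i\in T$ and negative for at least one. So $\mathbf x=\mathrm E[\mathbf p^T(\mathbf e)]\in\operatorname{Conv}(P^T)$ satisfies (3). In particular $\mathbf q^T\in B^T$, and $\mathbf q\notin R$.

**Part II: a vector $\mathbf q\in R_{\rm IB}$ does not satisfy (3), and lies in $\operatorname{cl}(R)$.**

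Let $\boldsymbol\alpha$ be a certificate for $\mathbf q$. Fix $S$ and $0\le\theta<1$. Averaging (2) and using (4), every $\mathbf x\in\operatorname{Conv}(P^S)$ satisfies

$$\langle\boldsymbol\alpha,\mathbf x\rangle\ge\langle\boldsymbol\alpha,\mathbf q^S\rangle\qquad\text{and}\qquad\langle\boldsymbol\alpha,\mathbf x\rangle>0 .$$

Since $\boldsymbol\alpha\succ\mathbf 0$, the first inequality rules out (3). The two together give $\langle\boldsymbol\alpha,\mathbf x\rangle>\langle\boldsymbol\alpha,\theta\mathbf q^S\rangle$, so $\theta\mathbf q^S\notin B^S$.

Given $\mathbf y\succeq\mathbf 0$ supported in $S$, choose $\mathbf d\in D(S)$ listing the numbers $z_i=y_i/\alpha_i$ in nonincreasing order. Then (5) reads $\langle\mathbf y,\mathbf q\rangle\le\langle\mathbf y,\mathbf p(\mathbf d)\rangle$. By separation $\mathbf q^S\in C^S$, and hence $\theta\mathbf q^S\in C^S$.

As $S$ was arbitrary, $\theta\mathbf q\in R$. Letting $\theta\uparrow1$ gives $\mathbf q\in\operatorname{cl}(R)$. ∎

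### 6.5. Proof of Theorems 3.7 and 3.8

Put $\sigma=\min_S\sigma_S$. We first show that $\gamma C\subseteq R_{\rm IB}$ whenever $0\le\gamma<\sigma$.

Suppose $\mathbf q\in C$ and $\gamma\mathbf q\notin R_{\rm IB}$. By (3), there are $T$ and $\mathbf x\in\operatorname{Conv}(P^T)$ with $\mathbf x\preceq\gamma\mathbf q^T$. Take a mixture of decisions whose mean payoff dominates $\mathbf q$, and in each decision move the users of $T$ to the front, keeping their order. By monotonicity none of these users loses expected payoff, so $\mathbf q^T\preceq\mathbf x'$ for some $\mathbf x'\in\operatorname{Conv}(P^T)$. For every $\boldsymbol\beta\succeq\mathbf 0$ supported in $T$ we then have

$$\min_{\mathbf d\in D(T)}\langle\boldsymbol\beta,\mathbf p(\mathbf d)\rangle\le\langle\boldsymbol\beta,\mathbf x\rangle\le\gamma\langle\boldsymbol\beta,\mathbf x'\rangle\le\gamma\max_{\mathbf d\in D(T)}\langle\boldsymbol\beta,\mathbf p(\mathbf d)\rangle .$$

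This gives $\sigma_T\le\gamma$, a contradiction.

Next, by (1), the average of all the vectors $\mathbf p(\mathbf d)$ is strictly positive, so $c\mathbf 1\in C$ for some $c>0$. For $\mathbf q\in C$ and $0\le\gamma<\gamma'<\sigma$, convexity gives

$$\gamma\mathbf q+(\gamma'-\gamma)c\mathbf 1\in\gamma'C\subseteq R_{\rm IB}.$$

By Theorem 3.3,

$$\gamma C\subseteq F_{\mathbf w\text{-LDF}}\quad\text{for all }0\le\gamma<\sigma. \tag{6}$$

Since $F\subseteq C$ by Lemma 3.1, this proves Theorem 3.8.

Under subset payoff equivalence, $\sigma=1$. Every $\mathbf q\in\operatorname{int}(C)$ lies in $\gamma C$ for some $\gamma<1$, so (6) and Lemma 3.1 prove Theorem 3.7. ∎
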